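\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\def\A{\mathcal A}\def\C{\mathcal C}\def\F{\mathcal F}\def\I{\mathcal I}
\def\K{\mathcal K}\def\cL{\mathcal L}\def\N{\mathcal N}\def\Q{\mathcal Q}
\def\T{\mathcal T}\def\W{\mathcal W}\def\E{\mathbb E}\def\R{\mathbb R}
\def\fC{\mathfrak C}\def\fE{\mathfrak E}\def\fS{\mathfrak S}
\def\fV{\mathfrak V}\def\fW{\mathfrak W}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\vc}{vec}

\begin{document}
\title{Which Operators Obey State Evolution? Turbo-type Low-Rank Recovery from Deterministic Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The state evolution of the turbo-type affine rank minimization (TARM) algorithm was derived for right-orthogonally invariant random operators and was reported to fail for matrix completion. We determine for which operators it holds. The operator is deterministic, the unknown matrix has uniformly random singular vectors, and the rank grows in proportion to the dimensions. We prove that a partial orthogonal operator obeys the state evolution if and only if it is quasirandom: its centered Gram map must be asymptotically uncorrelated with all maps $X\mapsto BXC$ and $X\mapsto BX^TC$. The condition is checked by computing two spectral norms. We then show that, for every such operator, TARM with suitable denoisers recovers the matrix from noiseless measurements to any prescribed accuracy once their number exceeds the degrees of freedom by any fixed factor. The results cover matrix completion on every dense quasirandom graph, including explicit ones, and random rows of any orthogonal transform.
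\end{abstract}

\section{Introduction}
Recommendation, localization and system identification all call for estimating a low-rank matrix from incomplete linear data. In the standard model, a matrix $X^*\in\R^{n_1\times n_2}$ of rank at most $r$ is observed through
\begin{equation}
y=\A(X^*)+\bm n\in\R^m,\qquad \bm n\sim\mathrm N(0,\sigma^2I),
\end{equation}
where $\A$ is linear and $m<n=n_1n_2$. Matrix completion is the case where $\A$ selects entries. The benchmark for $m$ is $r(n_1+n_2-r)$, the number of degrees of freedom of a rank-$r$ matrix.

Nuclear norm minimization \cite{rfp} misses this benchmark by a constant factor, even for Gaussian operators \cite{dgm}. Message passing comes closer in experiments. Romanov and Gavish \cite{rg} observed this for i.i.d.\ operators and conjectured that the benchmark is attainable. Xue, Yuan, Ma and Ma \cite{tarm} observed it for their TARM algorithm, a matrix version of turbo compressed sensing \cite{turbo}. They also gave a scalar recursion, the state evolution, that predicts its error.

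The scope of that recursion was left unclear. In \cite{tarm} it is derived, under two decoupling assumptions, for right-orthogonally invariant linear (ROIL) operators. It is confirmed numerically for a partial discrete cosine transform (DCT), which is not ROIL. It is declared inaccurate for matrix completion, where the errors are visibly non-Gaussian. In practice the operator is a single fixed object, so one wants to know which property of it makes the prediction true.

Existing theory does not answer this question. State evolution with singular value denoisers is known for several random ensembles: Gaussian \cite{bmn}, orthogonally invariant \cite{fprss}, independent-entry \cite{lwf} and rank-one \cite{nls} operators. Nearly or fully deterministic operators are treated in \cite{dls,dsl,gjkp}, which are closest in spirit to our work, but for denoisers that act entry by entry. For an iteration that alternates entrywise and singular value operations, He et al.\ \cite{he} recently stated Gaussian equivalence as a conjecture. Deterministic completion on expander graphs is studied in \cite{hss,bj}. The exact recovery theorem of \cite{bj} needs order $r^2$ entries per row, so it does not reach ranks beyond the square root of the dimension.

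In this paper, we characterize the partial orthogonal operators that obey the state evolution. The criterion is that one explicit number $\kappa$ tends to zero (Theorems \ref{t:se} and \ref{t:iff}). Every operator meeting it supports recovery down to the degrees of freedom (Theorem \ref{t:dof}). For matrix completion, the criterion is quasirandomness of the sampling graph (Corollary \ref{c:mc}). The results are asymptotic and assume that $X^*$ has random singular vectors, as in the experiments of \cite{tarm}. As in its phase transition plots, recovery means reaching a prescribed mean square error (MSE).

\section{The TARM Algorithm}
\subsection{Algorithm Description}
We take $n_1\le n_2=N$. All limits are as $N\to\infty$ with
\[
n_1/N\to\rho\in(0,1],\qquad r/N\to\lambda\in[0,\rho],\qquad m/n\to\delta\in(0,1).
\]
The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms, of matrices and of linear maps between matrix spaces. The operators are deterministic, with $\|\A\|=O(1)$ and $\Tr(\A^T\A)=m$. We call $\A$ \emph{partial orthogonal} if $\A\A^T=I_m$.

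Write a singular value decomposition (SVD) as $R=\sqrt N\sum_{i=1}^{n_1}s_iu_iv_i^T$. The \emph{spectral law} of $R$ is the empirical law of the $s_i$. A \emph{denoiser} is a function $\eta:[0,\infty)\to\R$ with finitely many discontinuities and $|\eta(s)|\le Cs$. It acts by $\eta(R)=\sqrt N\sum_i\eta(s_i)u_iv_i^T$. Starting from $X^{(0)}=0$, TARM computes
\begin{subequations}\label{e:tarm}
\begin{align}
R^{(t)}&=X^{(t-1)}+\mu\A^T\big(y-\A(X^{(t-1)})\big),\qquad \mu=n/m,\\
Z^{(t)}&=\eta_t(R^{(t)}),\\
X^{(t)}&=c_t\big(Z^{(t)}-\alpha_tR^{(t)}\big),
\end{align}
\end{subequations}
and outputs $Z^{(t)}$. Thus $X^{(t)}=\varphi_t(R^{(t)})$ with $\varphi_t(s)=c_t(\eta_t(s)-\alpha_ts)$.

\begin{assumption}\label{a:sig}
The matrix $X^*$ has rank at most $r$ and is independent of $\bm n$. Its law is invariant under left and right multiplication by orthogonal matrices. Its spectral law converges in probability, in the Wasserstein distance $W_2$, to a compactly supported law $\nu$.
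\end{assumption}
The normalized product of two Gaussian matrices used in \cite{tarm} is an example when $\lambda>0$.

\subsection{Determining the Parameters}
Let $G$ have i.i.d.\ standard Gaussian entries, independent of $X^*$. We use the following known facts about the Gaussian channel.

\begin{fact}[\cite{ds1,ds2}; see also {\cite[App.~B]{he}}]\label{f:ds}
For $v>0$, the spectral law of $X^*+\sqrt vG$ converges to a compactly supported law $\nu_v$ with a bounded density. For $\zeta>0$, the number $g=g_v(\zeta)=\int(\zeta+s^2)^{-1}d\nu_v$ satisfies
\begin{equation}\label{e:ds}
g=\int\Big[\frac{\theta^2}{1+\rho vg}+\zeta(1+\rho vg)+v(1-\rho)\Big]^{-1}d\nu(\theta).
\end{equation}
The score
\[
\xi_v(s)=\frac{1-\rho}{s}+\rho\;\mathrm{p.v.}\!\int\frac{2s}{s^2-x^2}\,d\nu_v(x)
\]
belongs to $L^2(\nu_v)$.
\end{fact}

Symmetrizing the double integral gives $\int s\,\xi_v\,d\nu_v=1$. The integral $\int\eta\,\xi_v\,d\nu_v$ is the limiting form of the normalized divergence of $\eta$, and Stein's risk formula takes the form
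\begin{equation}
M_v(\eta)=\int(\eta(s)-s)^2d\nu_v+2v\int\eta\,\xi_v\,d\nu_v-v .
\end{equation}
Given denoisers $\eta_t$, real numbers $c_t$ and a constant $q\ge0$, the \emph{state evolution} starts from $\tau_1=\int s^2d\nu$ and reads
\begin{equation}\label{e:se}
v_t=q\tau_t+\frac{\sigma^2}{\delta},\qquad
\alpha_t=\int\eta_t\,\xi_{v_t}\,d\nu_{v_t},\qquad
\tau_{t+1}=M_{v_t}(\varphi_t).
\end{equation}
We always run \eqref{e:tarm} with these $\alpha_t$. They make $\varphi_t$ divergence-free:
\begin{equation}\label{e:df}
\int\varphi_t\,\xi_{v_t}\,d\nu_{v_t}=0 .
\end{equation}
This is the recursion of \cite{tarm}, written for a general denoiser. There, $q=1/\delta-1$ for partial orthogonal operators and $q=1/\delta$ for Gaussian ones. The noise term is printed as $\sigma^2$ in \cite{tarm}, but $\E\|\mu\A^T\bm n\|_F^2/n=\mu\sigma^2$ gives $\sigma^2/\delta$.

\begin{definition}\label{d:se}
A sequence of operators \emph{obeys the state evolution} with constant $q$ if the following limits hold in probability. They are required for every signal satisfying Assumption \ref{a:sig}, all $\sigma\ge0$, $\{\eta_t\}$ and $\{c_t\}$, and every fixed $t$ with $v_1,\dots,v_t>0$.
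\begin{itemize}
\item[(i)] The spectral law of $R^{(t)}$ converges to $\nu_{v_t}$ in $W_2$.
\item[(ii)] $\frac1n\|\eta(R^{(t)})-X^*\|_F^2\to M_{v_t}(\eta)$ for every denoiser $\eta$.
\item[(iii)] $\frac1n\langle R^{(t)}-X^*,X^{(t-1)}-X^*\rangle\to0$.
\end{itemize}
\end{definition}
By (ii), the MSEs of $R^{(t)}$, $Z^{(t)}$ and $X^{(t)}$ tend to $v_t$, $M_{v_t}(\eta_t)$ and $\tau_{t+1}$. Statement (iii) is Condition 1 of \cite{tarm}. Its Condition 2, the orthogonality of $R^{(t)}-X^*$ and $X^{(t)}-X^*$, follows in the limit from (i), (ii) and \eqref{e:df}.

\section{Low-rank Matrix Recovery}
\subsection{Preliminaries}
A linear map $\K$ on $\R^{n_1\times n_2}$ is \emph{elementary} if $\K(H)=BHC$ or $\K(H)=BH^TC$. We call $B$ and $C$ its factors. In both cases $\|\K\|_F=\|B\|_F\|C\|_F$. For any linear map $\W$ on $\R^{n_1\times n_2}$, put
\[
\kappa(\W)=\sup_{\K\ne0\text{ elementary}}\frac{|\langle\W,\K\rangle|}{\sqrt n\,\|\K\|_F}.
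\]
Write $\W(H)_{ij}=\sum_{k,l}W_{ij,kl}H_{kl}$, and define two \emph{flattenings} by
\[
(W_1)_{ik,jl}=W_{ij,kl},\qquad (W_2)_{il,kj}=W_{ij,kl}.
\]
A nonzero map is elementary exactly when one of its flattenings has rank one. Hence
\begin{equation}\label{e:kap}
\kappa(\W)=\max(\|W_1\|,\|W_2\|)/\sqrt n .
\end{equation}
The identity $\I$ is elementary, and so are products and adjoints of elementary maps. Therefore, for elementary $\K$,
\begin{equation}\label{e:basic}
\frac{|\Tr\W|}{n}\le\kappa(\W)=\kappa(\W^T)\le\frac{\|\W\|_F}{\sqrt n},\qquad
\kappa(\W\K)\le\|\K\|\,\kappa(\W).
\end{equation}

\begin{definition}
Let $\Q=\I-\mu\A^T\A$. The sequence $\A$ is \emph{quasirandom} with constant $q$ if $\kappa(\Q)\to0$ and $\kappa(\Q^2-q\I)\to0$.
\end{definition}
For partial orthogonal operators, $\Q^2=(\mu-1)\I+(2-\mu)\Q$. The definition then reduces to $\kappa(\Q)\to0$, with $q=1/\delta-1$.

\begin{remark}
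If $\A(X)_k=\langle A_k,X\rangle$, the first flattening of $\A^T\A$ represents the map $C\mapsto\sum_kA_kCA_k^T$. So $\|Q_1\|=o(N)$ is a quantum expander condition \cite{hastings}. It does not imply $\|Q_2\|=o(N)$. The operator that measures the symmetric part of a square matrix has $\|Q_1\|=O(1)$ but $\kappa(\Q)\to1$.
\end{remark}

\subsection{State Evolution}
The Jacobian of a TARM iterate is a sum of products in which $\Q$ alternates with elementary maps. These elementary maps are functions of the earlier iterates, so they depend on $\Q$ and on each other. The next lemma handles such products without any independence.

Let $w$ be a vector of i.i.d.\ $\mathrm N(0,1/N)$ variables, of any length. A matrix $B(w)$ is \emph{regular} if it is smooth in $w$, $\|B(w)\|\le C$, and $\|B(w)-B(w')\|_F\le C\|w-w'\|_2$, with $C$ independent of $N$. An elementary map is \emph{centered} if both factors are regular and at least one has mean zero.

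\begin{lemma}\label{l:free}
Fix $\ell\ge0$. Let $\Q_0,\dots,\Q_\ell$ be deterministic maps with $\|\Q_j\|=O(1)$ and $\kappa(\Q_j)\to0$. Let $\K_1,\dots,\K_\ell$ be centered elementary maps, all functions of the same $w$. Then
\[
\E\,\kappa(\Q_0\K_1\Q_1\cdots\K_\ell\Q_\ell)\to0 .
\]
\end{lemma}
The proof is in Appendix \ref{s:free}. The lemma is a form of asymptotic freeness; for independent, locally invariant families, related freeness results are in \cite{np}. It leads to our main theorem, proved in Appendix \ref{s:se}.

\begin{theorem}\label{t:se}
Every quasirandom sequence of operators obeys the state evolution, with the same constant $q$.
\end{theorem}

\begin{remark}
The proof allows $X^{(t)}$ to differ from $\varphi_t(R^{(t)})$ by $o(\sqrt n)$ in Frobenius norm. It therefore covers consistent estimates of $\alpha_t$ and $c_t$. It also covers the best rank-$r$ approximation used in \cite{tarm}: by (i), that map agrees with hard thresholding at a quantile of $\nu_{v_t}$ except on $o(N)$ singular values.
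\end{remark}

For partial orthogonal operators the condition is also necessary, and two iterations on pure noise detect it. The proof is in Appendix \ref{s:iff}.

\begin{theorem}\label{t:iff}
For a sequence of partial orthogonal operators, the following are equivalent.
\begin{itemize}
\item[(a)] $\kappa(\Q)\to0$.
\item[(b)] The sequence obeys the state evolution with $q=1/\delta-1$.
\item[(c)] In the single experiment with $X^*=0$, $\sigma^2=\delta$, $c_1=1$ and $\eta_1(s)=\min(s,3/\sqrt\delta)^3$, statement (i) holds at $t=1$ and statement (iii) holds at $t=2$.
\end{itemize}
\end{theorem}

\subsection{Phase Transition}
The normalized number of degrees of freedom is
\[
d=\lim\frac{r(n_1+n_2-r)}{n}=1-\Big(1-\frac\lambda\rho\Big)(1-\lambda).
\]
The next theorem is proved in Appendix \ref{s:dof}. It combines Theorem \ref{t:se} with the optimal denoiser of \cite{troiani} and a monotonicity lemma of \cite{he}.

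\begin{theorem}\label{t:dof}
Let Assumption \ref{a:sig} hold with $\tau_1>0$, and let $\delta>d$. For every $T\ge1$ and $\epsilon>0$ there are Lipschitz denoisers $\eta_t$ and constants $c_t$, not depending on the operator, with the following property. For every sequence of partial orthogonal operators with $\kappa(\Q)\to0$, with probability tending to one,
\begin{equation}\label{e:dof}
\frac1n\|Z^{(T)}-X^*\|_F^2\le\chi^T\tau_1+\frac{d(1-d)}{\delta-d}\,\sigma^2+\epsilon,
\qquad \chi=\frac{d(1-\delta)}{\delta(1-d)}<1 .
\end{equation}
\end{theorem}

Without noise, TARM thus reaches any prescribed MSE in the whole region below the curve that \cite{tarm} plots as an upper bound. It uses a number of SVDs that does not grow with $N$. The denoisers do depend on $\nu$. Noiseless recovery depends only on the row space of $\A$, so an arbitrary operator can be tested by orthonormalizing its rows and evaluating \eqref{e:kap}.

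\subsection{Examples}
The following lemma is proved in Appendix \ref{s:ex}.

\begin{lemma}\label{l:ex}
(a) If $\A$ consists of $m$ uniformly chosen rows of any orthogonal $n\times n$ matrix, then $\E\,\kappa(\Q)=O(\sqrt{\log N/N})$.

(b) If $\A$ is ROIL, that is, its right singular vectors are Haar distributed and independent of its singular values, and if $\Tr\Q^2/n\to q$, then $\A$ is quasirandom in probability.
\end{lemma}
Our theorems apply to such random operators, when they are independent of $(X^*,\bm n)$, by conditioning along subsequences. Part (a) needs no incoherence, and it explains the partial DCT experiments of \cite{tarm}.

\section{Matrix Completion}
Let $\A$ select the entries marked by $\Omega\in\{0,1\}^{n_1\times n_2}$. Then $\Q$ is entrywise multiplication by $\bm1\bm1^T-\mu\Omega$. The flattening $Q_1$ is this matrix padded with zeros, and $Q_2$ is diagonal with bounded entries. Theorems \ref{t:iff} and \ref{t:dof} therefore give the following.

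\begin{corollary}\label{c:mc}
A sequence of sampling patterns obeys the state evolution with $q=1/\delta-1$ if and only if
\begin{equation}\label{e:cgw}
\|\Omega-\delta\bm1\bm1^T\|=o(N).
\end{equation}
If \eqref{e:cgw} holds and $\delta>d$, then TARM attains \eqref{e:dof}.
\end{corollary}

Condition \eqref{e:cgw} is the bipartite form of the quasirandomness of Chung, Graham and Wilson \cite{cgw}. For a regular pattern, it says that the second singular value is negligible compared with the first, at any rate.

For an explicit example, let $n_1=n_2=p$ be prime, and observe entry $(j,k)$ when $(jk\bmod p)<\delta p$. Expand the indicator of this interval in a Fourier series modulo $p$. The nonconstant coefficients have absolute sum $O(\log p)$, and each matrix $(e^{2\pi\mathrm iajk/p})_{j,k}$ with $a\ne0$ has norm $\sqrt p$. So the left side of \eqref{e:cgw} is $O(\sqrt p\log p)$.

\begin{remark}
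The non-Gaussian errors reported in \cite{tarm} are real. Already $R^{(1)}-X^*$ has the entries $(\mu\Omega_{ij}-1)X^*_{ij}$, which mix two scales when $\delta\ne1/2$. But a singular value denoiser does not detect this in the limit. With the step size $n/m$, the state evolution is asymptotically exact for matrix completion.
\end{remark}

\begin{remark}
Exact recovery cannot follow from \eqref{e:cgw}, since erasing one row preserves the condition. Some assumption on the singular vectors is also needed, since $X^*$ could be supported on an unobserved entry.
\end{remark}

\section{Conclusions}
A partial orthogonal operator obeys the state evolution of TARM exactly when its centered Gram map is asymptotically uncorrelated with all elementary maps. This one deterministic condition accounts for ROIL operators, partial transforms and matrix completion, and it suffices for recovery down to the degrees of freedom. We have not treated ranks $r=o(N)$ with $m=o(n)$, or exact recovery under an additional minimum degree condition.

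\appendices
\section{Proof of Lemma \ref{l:free}}\label{s:free}
Let $\tilde w$ be an independent copy of $w$, and put $w_u=uw+\sqrt{1-u^2}\,\tilde w$. For smooth Lipschitz $f$ and $g$, the Gaussian covariance identity (see, e.g., \cite{chatterjee}) states that
\begin{equation}\label{e:cov}
\mathrm{Cov}\big(f(w),g(w)\big)=\frac1N\int_0^1\E\sum_a\partial_af(w)\,\partial_ag(w_u)\,du .
\end{equation}

We first prove a deterministic estimate, similar in spirit to the bounds on crossings in \cite{bbvh}. A \emph{$b$-family} is a finite family of elementary maps of one kind, in which one factor is fixed and the other factor $B_a$ satisfies $\|\sum_ax_aB_a\|_F\le b\|x\|_2$ for all $x$. Let $(\K_a)$ be a $b$-family with fixed factor $C$, and let $(\cL_a)$ be a $b'$-family with varying factor $B_a'$ and fixed factor $C'$. We claim that, for every map $\W$,
\begin{subequations}\label{e:tri}
\begin{align}
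\Big\|\sum_a\K_a\W\cL_a\Big\|_F&\le bb'N^2\kappa(\W)\,\|C\|\,\|C'\|,\label{e:triF}\\
\Big\|\sum_a\K_a\W\cL_a\Big\|_*&\le bb'N^{5/2}\kappa(\W)\,\|C\|_F\|C'\|.\label{e:triN}
\end{align}
\end{subequations}
Pad all matrices with zeros to size $N\times N$, and let $\F$ be transposition. Multiplying $\W$ by $\F$ exchanges the norms of its two flattenings. So we may discard all factors $\F$ and write the sum as $(I\otimes C)\mathcal Y(I\otimes C')$, where
\[
\mathcal Y=\sum_a(B_a\otimes I)\W(B'_a\otimes I).
\]
The first flattening of $\mathcal Y$ is $\Phi W_1$, with $\Phi_{ik,i'k'}=\sum_a(B_a)_{ii'}(B'_a)_{k'k}$. The matrix $\Phi$ has the same entries as $\sum_a\vc(B_a)\vc(B'_a)^T$, which has size $N^2\times N^2$ and spectral norm at most $bb'$. Thus
\begin{equation}\label{e:phi}
\|\Phi\|_F=\Big\|\sum_aB_a\otimes B'_a\Big\|_F\le bb'N,
\end{equation}
and $\|\mathcal Y\|_F\le\|\Phi\|_F\|W_1\|\le bb'N^2\kappa(\W)$. Both claims follow from H\"older's inequality and $\|I\otimes C\|_F=\sqrt N\|C\|_F$.

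We now prove the lemma by induction on $\ell$. The case $\ell=0$ is the hypothesis. Let $\W=\Q_0\K_1\cdots\K_\ell\Q_\ell$, and let $M$ be either of its flattenings. By regularity,
\begin{equation}\label{e:M}
\|M\|_F=O(N),\qquad\Big\|\sum_ax_a\partial_aM\Big\|_F=O(\sqrt N)\,\|x\|_2 .
\end{equation}
Let $\T$ be the map whose corresponding flattening is $N^{-4}M(M^TM)^2$. Then $\|\T\|_F=O(N)$, and
\begin{equation}\label{e:six}
N^{-4}\|M\|^6\le\langle\T,\W\rangle=\Tr(\T^T\Q_0\K_1\Q_1\cdots\K_\ell\Q_\ell).
\end{equation}
It suffices to show that the right side has mean $o(N^2)$.

Let $B$ be a mean-zero factor of $\K_1$. The trace is a sum of the entries of this displayed occurrence of $B$, multiplied by coefficients that depend on $w$. Apply \eqref{e:cov} to each product. This replaces $B$ by $(\partial_aB)(w_u)$, differentiates one of the other random objects by $\partial_a$, sums over $a$ and divides by $N$. The replacement turns $\K_1$ into an $O(1)$-family $(\K_{1,a})$. There are three cases.

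\emph{1) The other factor of $\K_1$ is differentiated.} By \eqref{e:phi}, the sum over $a$ has Frobenius norm $O(N)$. The contribution is $N^{-1}\|\T\|_F\,O(N)=O(N)$.

\emph{2) A factor of $\K_j$ is differentiated, $j\ge2$.} This gives a second $O(1)$-family. Between the two families stands $\W'=\Q_1\K_2\cdots\Q_{j-1}$. By \eqref{e:triF}, the contribution is
\[
N^{-1}\|\T\|_F\,O(N^2)\,\kappa(\W')=O(N^2)\,\kappa(\W').
\]
Its mean is $o(N^2)$ by induction.

\emph{3) The map $\T$ is differentiated.} Each of the five terms of $\partial_a(MM^TMM^TM)$ ends with $M^TM$ or begins with $MM^T$. So $\partial_a\T$ has the flattening
\[
N^{-2}\big(Y_aM^TM+MM^TY'_a\big),
\]
where $Y_a$ and $Y'_a$ satisfy the same bound as $\partial_aM$ in \eqref{e:M}. With the SVD $M=\sum_ks_ku_kv_k^T$, this equals
\[
\sum_k\frac{s_k^2}{N^2}\Big[(Y_av_k)v_k^T+u_k(Y_a'^Tu_k)^T\Big].
\]
The weights $s_k^2/N^2$ have sum $O(1)$. For fixed $k$, each rank-one term is the flattening of an $O(\sqrt N)$-family whose fixed factor has Frobenius norm one. The adjoints form families of the same type. Hence \eqref{e:triN} gives
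\[
\Big\|\sum_a(\partial_a\T)^T\Q_0\K_{1,a}\Big\|_*=O(N^3)\,\kappa(\Q_0).
\]
The rest of the product has bounded spectral norm, so the contribution is $O(N^2)\kappa(\Q_0)=o(N^2)$.

All these bounds are uniform in $u$. Thus $\E(\|M\|/N)^6\to0$ for both flattenings, which proves the lemma.

\section{Proof of Theorem \ref{t:se}}\label{s:se}
In this appendix and the next, $X^*$, $\bm n$, $G$ and all iterates are divided by $\sqrt N$. Denoisers then act on ordinary singular values, and inner products are normalized by $n_1$. We prove the theorem for a dense class of instances and then pass to the limit.

\subsection{Rational Instances}
For $\zeta>0$ let $\psi_\zeta(s)=s/(\zeta+s^2)$. A function is \emph{rational} if it is a linear combination of $s$ and finitely many $\psi_\zeta$. By uniqueness of Stieltjes transforms, the $\psi_\zeta$ span a dense subspace of $L^2$ of any compactly supported law with no mass at zero. Symmetrization gives
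\begin{equation}\label{e:ell}
\int\psi_\zeta\,\xi_v\,d\nu_v=(1-\rho)g_v(\zeta)+\rho\zeta g_v(\zeta)^2 .
\end{equation}

The \emph{blocks} of a matrix $R$ are $S=(\zeta I+RR^T)^{-1}$, $S'=(\zeta I+R^TR)^{-1}$, $\Psi=\psi_\zeta(R)$ and $\Psi^T$. They are bounded, and their derivatives in the direction $H$ are
\begin{equation}\label{e:der}
\begin{gathered}
D\Psi[H]=\zeta SHS'-\Psi H^T\Psi,\\
DS[H]=-SH\Psi^T-\Psi H^TS,\qquad DS'[H]=-S'H^T\Psi-\Psi^THS'.
\end{gathered}
\end{equation}
The map $H\mapsto BH^TC$ has trace $\langle B,C\rangle$, so $\Tr D\Psi=\zeta\Tr S\,\Tr S'+O(N)$. For $R=X^*+\sqrt vG$, the limit of $\Tr D\Psi/n$ is therefore \eqref{e:ell}. For bounded $\|X^*\|$ and rational $\eta$, Stein's lemma now gives
\begin{equation}\label{e:sure}
\E\|\eta(X^*+\sqrt vG)-X^*\|_F^2/n_1\to M_v(\eta).
\end{equation}

Let $z=(z_0,z_1)\in\R^{n_1\times n_2}\times\R^m$ have i.i.d.\ $\mathrm N(0,1/N)$ entries, and let the noise be $\sigma z_1$. In a \emph{rational instance}, all $\varphi_t$ are rational and satisfy \eqref{e:df}, and $X^*=h(z_0)$ with $h$ in the span of the $\psi_\zeta$. Put $E_0=z_0$, $E_t=R^{(t)}-X^*$, $H_t=X^{(t)}-X^*$ and $\N=\mu\sigma\A^T$. With $\varphi_0=0$,
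\begin{equation}\label{e:rec}
E_{t+1}=\Q H_t+\N z_1,\qquad H_t=\varphi_t\big(h(E_0)+E_t\big)-h(E_0).
\end{equation}
These are smooth odd functions of $z$, with Lipschitz constants $O(1)$. In particular they have mean zero and mean squared norm $O(N)$.

Identity \eqref{e:cov} involves correlated copies of $z$. \emph{Replicas} are finitely many vectors $z^a=\sum_bc_{ab}w^b$, where the $w^b$ are independent copies of $z$ and the unit vectors $c_a$ do not depend on $N$. For two replicas $z,z'$, let
\[
\Gamma_{ss'}=DE_s(z)\,DE_{s'}(z')^T .
\]
We prove the following statement by induction on $t$.

\medskip\noindent
$(\mathrm P_t)$: For every pair of replicas and all $s,s'\le t$, there are deterministic numbers $\gamma$ with $\E\,\kappa(\Gamma_{ss'}-\gamma\I)\to0$. Moreover, $\E\|E_s\|_F^2/n_1\to v_s$ and $\E\langle E_s,E_0\rangle/n_1\to0$ for $1\le s\le t$.
\medskip

By \eqref{e:basic}, we may always take $\gamma=\E\Tr\Gamma_{ss'}/n$. Statement $(\mathrm P_0)$ holds because $\Gamma_{00}=\I$. Assume $(\mathrm P_t)$.

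\subsection{Comparison with Gaussian Matrices}
Fix replicas, and let $E=(E_p)_p$ be the family of all $E_s(z^a)$ with $s\le t$. A \emph{word} is a product of a fixed number of blocks of the matrices $E_0(z^a)$ and $h(E_0(z^a))+E_s(z^a)$, $1\le s\le t$. Identity matrices count as words. In forming products we treat $\R^{n_1}$ and $\R^{n_2}$ as different spaces, even if $n_1=n_2$.

By \eqref{e:der}, the derivative of a word with respect to one $E_p$ in the direction $H$ is a linear combination of terms $VHV'$ and $VH^TV'$, where $V,V'$ are words. In particular, words are regular functions of $w=(w^b)$.

Let $G=(G_p)_p$ be a centered Gaussian family, independent of $E$ and i.i.d.\ across the $n$ positions, with $\E\langle G_p,G_{p'}\rangle=\E\langle E_p,E_{p'}\rangle$. We claim that
\begin{equation}\label{e:cmp}
\E\phi(E)-\E\phi(G)\to0\qquad\text{for }\phi=\langle Y,V\rangle/N,
\end{equation}
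where $V$ is a word, and $Y$ is either a deterministic matrix with $\|Y\|_F\le\sqrt N$ or one of the arguments of $\phi$.

We use Gaussian interpolation with the Stein kernel given by \eqref{e:cov}, an idea from \cite{chatterjee}. Put $\Lambda_{pp'}(u)=D_wE_p(w)\,D_wE_{p'}(w_u)^T$ and $\gamma_{pp'}(u)=\E\Tr\Lambda_{pp'}(u)/n$. Each $\Lambda_{pp'}(u)$ is $\langle c_a,c_b\rangle$ times a map $\Gamma_{ss'}$ for a pair of replicas. So $(\mathrm P_t)$ gives
\[
\E\,\kappa\big(\Lambda_{pp'}(u)-\gamma_{pp'}(u)\I\big)\to0
\]
for each $u$, and this $\kappa$ is uniformly bounded. By \eqref{e:cov}, the covariance of $G_p$ and $G_{p'}$ is $N^{-1}\int_0^1\gamma_{pp'}(u)du\;\I$. Applying \eqref{e:cov} to $E$ and Stein's lemma to $G$, we obtain
\[
\frac{d}{d\theta}\E\phi\big(\sqrt\theta E+\sqrt{1-\theta}\,G\big)
=\frac1{2N}\sum_{p,p'}\int_0^1\E\big\langle\nabla_p\nabla_{p'}\phi,\ \Lambda_{pp'}(u)-\gamma_{pp'}(u)\I\big\rangle\,du .
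\]
The Hessian block $\nabla_p\nabla_{p'}\phi$ is $1/N$ times a sum of $O(1)$ elementary maps. In each of them, one factor is a word and the other is a product of words and at most one $Y$ or $Y^T$. Each thus has Frobenius norm $O(N+\sqrt N\|Y\|_F)$. The definition of $\kappa$ bounds the derivative by
\[
O(1)\sum_{p,p'}\int_0^1\E\Big[\big(1+\|Y\|_F/\sqrt N\big)\,\kappa\big(\Lambda_{pp'}(u)-\gamma_{pp'}(u)\I\big)\Big]du .
\]
This tends to zero uniformly in $\theta$, by Cauchy--Schwarz and dominated convergence. So \eqref{e:cmp} holds.

The family $G$ is invariant under simultaneous left and right orthogonal multiplication. Hence $\E V(G)$ is a multiple of the identity if $V$ maps one of the two spaces to itself, and is zero otherwise. Choosing $Y$ in the direction of the difference, \eqref{e:cmp} gives
\begin{equation}\label{e:mean}
\|\E V(E)-\E V(G)\|_F=o(\sqrt N).
\end{equation}

\subsection{The Jacobians}
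Fix two replicas $z,z'$. We work modulo maps with spectral norm $O(1)$ and Frobenius norm $o(N)$. This class is closed under multiplication by bounded maps, and its members have $\kappa\to0$. Spans have a fixed number of terms and bounded deterministic coefficients. Put $\Q'=\Q^2-q\I$, and define the following spaces.
\begin{itemize}
\item $\fE$ is the span of the elementary maps whose factors are words. It is an algebra, contains $\I$ and is closed under adjoints.
\item $\fC$ is the span of the centered elementary maps.
\item $\fW$ is the span of the products in Lemma \ref{l:free} with all $\Q_j\in\{\Q,\Q'\}$.
\item $\fS=\R\I+\fW$, and $\fV$ is the span of $\fW\fE$.
\end{itemize}
Clearly $\fW\fC\fW\subset\fW$. By Lemma \ref{l:free} and \eqref{e:basic},
\begin{equation}\label{e:V}
\E\,\kappa(\W)\to0\quad\text{and}\quad\E\Tr\W=o(n)\qquad\text{for all }\W\in\fV+\fV^T.
\end{equation}

Consider an elementary map whose factors $B,C$ are words. It is the sum of the maps with factors $(B-\E B,C)$, $(\E B,C-\E C)$ and $(\E B,\E C)$. The first two are centered. By \eqref{e:mean}, the third is a multiple of $\I$, and the multiple can be computed from $G$. Thus
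\begin{equation}\label{e:EC}
\fE\subset\R\I+\fC .
\end{equation}
Let $\K_s=D\varphi_s(R^{(s)})$ for $1\le s\le t$, in either replica, and let $\K_0=0$. By \eqref{e:der}, $\K_s\in\fE$. By $(\mathrm P_t)$, the normalized covariance of the Gaussian counterparts of $(E_0,E_s)$ tends to $\mathrm{diag}(1,v_s)$. By \eqref{e:ell} and \eqref{e:der}, the multiple of $\I$ in $\K_s$ therefore tends to $\int\varphi_s\xi_{v_s}d\nu_{v_s}=0$. Hence $\K_s\in\fE\cap\fC$.

From \eqref{e:EC} and $\Q^2=q\I+\Q'$ we get
\begin{equation}\label{e:peel}
\Q\fE\Q\subset\fS,\qquad \Q\K\,\fS\,\K'\Q\subset\fS\quad\text{for }\K,\K'\in\fE\cap\fC .
\end{equation}
For the second inclusion, use $\K\K'\in\fE$ on the summand $\R\I$ and $\fW\fC\fW\subset\fW$ on the summand $\fW$. Also $\N\N^T=\mu\sigma^2(\I-\Q)\in\fS$.

A \emph{chain} is a product, possibly empty, of maps $\Q\K$ with $\K\in\fE\cap\fC$. A nonempty chain $\C$ satisfies $\C\fS\subset\fV$. Let $\mathcal P_iz=z_i$. Differentiating \eqref{e:rec} gives
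\begin{equation}\label{e:DH}
DH_s=\K_s\,DE_s+\cL_s\mathcal P_0,\qquad\cL_s=(\K_s-\I)\,Dh(z_0)\in\fE .
\end{equation}
So, for $1\le s\le t+1$, the Jacobian $DE_s$ is a sum of terms $\C\Q\cL\mathcal P_0$ and $\C\N\mathcal P_1$, with chains $\C$ and $\cL\in\fE$. This shows that $\Gamma_{s0}\in\fV$ and $\Gamma_{0s}\in\fV^T$.

For $s,s'\ge1$, the map $\Gamma_{ss'}$ is a sum of terms $\C\,\mathcal S\,\C'^T$, where $\mathcal S$ is $\Q\cL\cL'^T\Q$ or $\N\N^T$. In both cases $\mathcal S\in\fS$. As long as both chains are nonempty, \eqref{e:peel} absorbs their innermost factors into $\mathcal S$. When this stops, the term lies in $\fS$, $\fV$ or $\fV^T$. Hence
\begin{equation}\label{e:Gam}
\Gamma_{ss'}\in\R\I+\fV+\fV^T\qquad(s,s'\le t+1).
\end{equation}
With \eqref{e:V}, this proves the first part of $(\mathrm P_{t+1})$. Since $\Gamma_{t+1,0}\in\fV$, identity \eqref{e:cov} also gives $\E\langle E_{t+1},E_0\rangle=o(N)$.

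\subsection{The Variance}
By \eqref{e:DH}, \eqref{e:Gam} and the inclusions for $\Gamma_{t0}$ and $\Gamma_{0t}$,
\[
DH_t(z)\,DH_t(z')^T\in\fE+\fC\fV+(\fC\fV)^T,
\]
where products denote spans. For $\Q_*\in\{\Q,\Q'\}$ we have $\Q_*(\fE+\fC\fV)\subset\fV$, and $\Q_*$ is symmetric. So \eqref{e:cov}, \eqref{e:V} and dominated convergence give
\begin{equation}\label{e:q1}
\E\langle\Q H_t,H_t\rangle=o(N),\qquad\E\langle\Q'H_t,H_t\rangle=o(N).
\end{equation}
Next let $\Q_*\in\{\I,\Q\}$. By Stein's lemma, $\E\langle\Q_*H_t,\N z_1\rangle$ is a sum of terms $N^{-1}\E\Tr(\Q_*\K_t\C\N\N^T)$, and $\C\N\N^T\in\R\I+\fV$. After a cyclic permutation, each resulting trace is that of a member of $\fV$ or of a multiple of $\K_t\in\fC$. A centered map has mean trace $O(N)$. Indeed its trace is $\Tr B\,\Tr C$ or $\langle B,C\rangle$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}(\Tr B)=O(1)$ for regular $B$. Therefore
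\begin{equation}\label{e:q2}
\E\langle H_t,\N z_1\rangle=o(N),\qquad\E\langle\Q H_t,\N z_1\rangle=o(N).
\end{equation}

The matrix $H_t$ is a linear combination of $E_t$ and words. So \eqref{e:cmp} and \eqref{e:sure} give $\E\|H_t\|_F^2/n_1\to\tau_{t+1}$; for $t=0$ this is the definition of $\tau_1$. Combining \eqref{e:rec}, \eqref{e:q1} and \eqref{e:q2},
\[
\E\|E_{t+1}\|_F^2/n_1\to q\tau_{t+1}+\sigma^2/\delta=v_{t+1},\qquad\E\langle E_{t+1},H_t\rangle/n_1\to0 .
\]
This completes the induction, and proves (iii) for the means.

By \eqref{e:cmp}, the means of $\Tr(\zeta I+R^{(t)}R^{(t)T})^{-1}/n_1$, of $\|R^{(t)}\|_F^2/n_1$ and of the MSE of every rational denoiser have their Gaussian limits. All these statistics, and the one in (iii), have variance $O(N^{-2})$ by the Poincar\'e inequality. This proves (i), (iii), and (ii) for rational $\eta$, in every rational instance.

\subsection{The General Case}
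Let $\Delta(Y,Y')$ be the infimum of the numbers $\epsilon$ for which $\|Y-Y'\|_F\le\epsilon\sqrt{n_1}$ with probability tending to one. Since $\nu_{v_t}$ has a density, (i) implies
\begin{equation}\label{e:iso}
\Delta\big(\eta(R^{(t)}),\psi(R^{(t)})\big)=\|\eta-\psi\|_{L^2(\nu_{v_t})}
\end{equation}
for any two denoisers. The functional $M_v$ is continuous on $L^2(\nu_v)$. So, given (i), it suffices to prove (ii) for rational $\eta$.

By invariance, we may realize $X^*$ with the singular vectors of $z_0$ and with independent singular values, both lists being sorted. The spectral law of $z_0$ converges to a law $\omega$ with a density. Let $h_*$ be the nondecreasing map that carries $\omega$ to $\nu$. Then $\Delta(X^*,h(z_0))=\|h_*-h\|_{L^2(\omega)}$, which can be made arbitrarily small.

We argue by induction on $t$. Suppose that the theorem holds before time $t$. Suppose also that there are rational instances $k=1,2,\dots$, driven by the same $z$, with
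\[
\Delta(X^*,X^*_k)\to0,\qquad\Delta(X^{(t-1)},X^{(t-1)}_k)\to0\qquad(k\to\infty).
\]
We have just shown this for $t=1$. Since $\|\A\|=O(1)$, we get $\Delta(R^{(t)},R^{(t)}_k)\to0$. We also get $\tau_{t,k}\to\tau_t$, and hence $v_{t,k}\to v_t>0$.

Singular values are $1$-Lipschitz in the Frobenius norm. So the Gaussian-channel law of instance $k$ at time $t$ converges to $\nu_{v_t}$ in $W_2$. By \eqref{e:ell}, the divergence and the risk of each fixed rational function converge as well. Letting $k\to\infty$ proves (i)--(iii) at time $t$.

Finally, choose a rational $\psi$ with $\|\psi-\varphi_t\|_{L^2(\nu_{v_t})}\le\epsilon$. Continue instance $k$ with $\varphi_{t,k}(s)=\psi(s)-a_ks$, where $a_k$ enforces \eqref{e:df} in that instance. Then $a_k\to\int\psi\,\xi_{v_t}d\nu_{v_t}=O(\epsilon)$. The map $R\mapsto\psi(R)$ is Lipschitz, so \eqref{e:iso} gives
\[
\limsup_k\Delta(X^{(t)},X^{(t)}_k)=O(\epsilon).
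\]
A diagonal sequence with $\epsilon\to0$ supplies the instances for time $t+1$. This proves Theorem \ref{t:se}.

\section{Proof of Theorem \ref{t:iff}}\label{s:iff}
Theorem \ref{t:se} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate. Assume (c).

Here $v_1=1$ and $\nu_1$ is the singular value law of pure noise, whose fourth moment is $1+\rho$. Its score is $\xi_1(s)=s$, by Stein's lemma. So $\alpha_1=1+\rho$.

Up to a scalar factor tending to one, $R=R^{(1)}$ is Gaussian with covariance $\mathcal S/N$, where $\mathcal S=\I-\Q\preceq\mu\I$. By Anderson's inequality, $\|R\|$ is stochastically dominated by $\sqrt\mu\|G\|$. Hence the truncation in $\eta_1$ is inactive with probability tending to one, and $\|R\|$ has bounded moments of all orders. Also $R^{(2)}=\Q X^{(1)}+R^{(1)}$. By uniform integrability, (c) gives
\begin{equation}\label{e:c}
\E\Tr(RR^T)^2=(1+\rho)n_1+o(N),\qquad\E\langle\Q X+R,X\rangle=o(N),
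\end{equation}
where $X=RR^TR-(1+\rho)R$.

Let $P=\E RR^T$, $P'=\E R^TR$ and $\rho_N=n_1/N$. Both matrices have trace $n_1$. Wick's formula gives
\begin{align*}
\E\Tr(RR^T)^2&=\|P\|_F^2+\|P'\|_F^2+O(\|\mathcal S\|_F^2/N^2)\\
&=(1+\rho_N)n_1+\|P-I\|_F^2+\|P'-\rho_NI\|_F^2+O(1).
\end{align*}
Therefore
\begin{equation}\label{e:P}
\|P-I\|_F+\|P'-\rho_NI\|_F=o(\sqrt N).
\end{equation}
The component of $RR^TR$ in the third Gaussian chaos is
\[
Y=RR^TR-PR-RP'-N^{-1}S_2(R),
\]
where the second flattening $S_2$ of $\mathcal S$ acts on the vector of entries of $R$. The last term has mean squared norm $O(1/N)$. So \eqref{e:P} gives $\E\|X-Y\|_F^2=o(N)$. Since $\E\langle R,Y\rangle=0$, \eqref{e:c} implies $\E\langle\Q Y,Y\rangle=o(N)$.

Put $(p_1,p_2,p_3)=(il,kl,kj)$, and define $p'_1,p'_2,p'_3$ in the same way with primed indices. Wick's formula gives
\begin{equation}\label{e:wick}
\E\langle\Q Y,Y\rangle=N^{-3}\sum_\pi T_\pi,\qquad
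T_\pi=\sum Q_{ij,i'j'}\prod_{a=1}^3S_{p_a,p'_{\pi(a)}},
\end{equation}
where $\pi$ runs over the permutations of $\{1,2,3\}$ and the inner sum is over all eight indices.

\emph{1) The identity.} Here $T_\pi=\Tr(Q_1^TS_1S_1^TS_1)$. We have $S_1=ef^T-Q_1$, with $e=\vc I_{n_1}$ and $f=\vc I_N$. By \eqref{e:P}, the vectors
\[
Q_1f=N\vc(I-P),\qquad Q_1^Te=N\vc(\rho_NI-P')
\]
have norm $o(N^{3/2})$. Expand the trace. In any term containing a rank-one factor, one such factor is cyclically adjacent to $Q_1$ or $Q_1^T$. That pair has Frobenius norm $o(N^2)$, and the other two factors have Frobenius norm $O(N)$. So $T_\pi=-\Tr(Q_1^TQ_1)^2+o(N^4)$.

\emph{2) The transposition of $1$ and $3$.} The matrices $Q_2$ and $S_2=I_n-Q_2$ are symmetric, and $T_\pi=\Tr(Q_2S_2^3)$. Since $\|Q_2\|_F=O(N)$, this is $-\Tr Q_2^4+O(N^3)$.

\emph{3) The four permutations with $\pi(2)\ne2$.} The unprimed indices join the four arrays in a $4$-cycle, and the primed indices join them in a different $4$-cycle. So the arrays split into two pairs. Each pair shares one primed and one unprimed index, and arrays in different pairs share one index.

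Fix the two indices shared by the first pair. Its arrays become matrices $B$ and $C$. One of them is contracted with an unprimed index of the third array, and the other with a primed index. The third array is a bounded map, so the result has Frobenius norm $O(\sqrt N\|B\|_F\|C\|_F)$. Contraction with the fourth array costs a factor $O(N)$. By Cauchy--Schwarz, the sum of $\|B\|_F\|C\|_F$ over the two fixed indices is $O(N^2)$. Hence $T_\pi=O(N^{7/2})$.

Substituting into \eqref{e:wick}, we obtain $\Tr(Q_1^TQ_1)^2+\Tr Q_2^4=o(N^4)$. By \eqref{e:kap}, $\kappa(\Q)\to0$.

\section{Proof of Theorem \ref{t:dof}}\label{s:dof}
Let $J(v)=\int\xi_v^2\,d\nu_v$. We use one more known result.

\begin{fact}[{\cite[Lemma 1, with (8), (33) and (34)]{he}}]\label{f:he}
If $\nu$ is compactly supported and is not the point mass at zero, then $vJ(v)$ is increasing on $(0,\infty)$ and takes values in $(0,1)$.
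\end{fact}

We first show that
\begin{equation}\label{e:J}
vJ(v)\ge1-d\qquad\text{for all }v>0 .
\end{equation}
Let $a=\nu(\{0\})\ge1-\lambda/\rho>0$ and $p(x)=x(1-\rho+\rho x)$. For $K>0$ put $x_v(K)=Kv\,g_v(Kv)\in(0,1]$. Let $v\to0$ in \eqref{e:ds} with $\zeta=Kv$. By dominated convergence, $x_v(K)$ tends to the unique positive root $x=x(K)$ of
\[
x+p(x)/K=a .
\]
The functions $x_v$ are concave in $K$ and the limit is smooth, so the derivatives converge too. Differentiating the equation gives $0<x'\le p(x)/K^2$.

For $\psi=\psi_{Kv}$, identity \eqref{e:ell} gives $v\int\psi\,\xi_v\,d\nu_v=p(x_v)/K$, and direct differentiation gives $v\int\psi^2d\nu_v=x_v'$. By Cauchy--Schwarz,
\[
\liminf_{v\to0}vJ(v)\ge\frac{p(x)^2}{K^2x'}\ge p(x).
\]
As $K\to\infty$, the right side tends to $p(a)\ge(1-\lambda/\rho)(1-\lambda)=1-d$. Fact \ref{f:he} now gives \eqref{e:J}.

Take $\eta(s)=s-v\xi_v(s)$ and $c=1/(vJ(v))$. Then $\alpha=1-vJ(v)$ and $\varphi(s)=s-\xi_v(s)/J(v)$. By \eqref{e:J},
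\[
M_v(\eta)=v\big(1-vJ(v)\big)\le dv,\qquad M_v(\varphi)=\frac1{J(v)}-v\in\Big(0,\frac{dv}{1-d}\Big].
\]
At step $t$, use this $c$ and a rational $\eta_t$ close to this $\eta$ in $L^2(\nu_{v_t})$. By continuity, for any $\epsilon'>0$ we can arrange that
\[
M_{v_t}(\eta_t)\le dv_t+\epsilon',\qquad 0<v_{t+1}\le\chi v_t+\sigma^2/\delta+\epsilon',
\]
where we used $qd/(1-d)=\chi$. Now $v_1=q\tau_1+\sigma^2/\delta$ and $\delta(1-\chi)=(\delta-d)/(1-d)$. Hence
\[
M_{v_T}(\eta_T)\le(1-d)\chi^T\tau_1+\frac{d(1-d)}{\delta-d}\sigma^2+O(\epsilon').
\]
For small $\epsilon'$, Theorem \ref{t:se} gives \eqref{e:dof}.

\section{Proof of Lemma \ref{l:ex}}\label{s:ex}
(a) View the rows of the orthogonal matrix as an orthonormal basis $A_1,\dots,A_n$ of $\R^{n_1\times n_2}$. Then $\|A_k\|\le1$, $\sum_kA_kA_k^T=n_2I$ and $\sum_kA_k^TA_k=n_1I$.

First select rows by independent Bernoulli variables $b_k$ of mean $m/n$. Up to a permutation of columns, each flattening of $\Q$ is $\sum_k(1-\mu b_k)F_k$, with $F_k=A_k\otimes A_k$ or $F_k=A_k\otimes A_k^T$. In both cases $\|F_k\|\le1$, and both $\sum_kF_kF_k^T$ and $\sum_kF_k^TF_k$ have norm at most $N$. The matrix Bernstein inequality \cite{tropp} bounds the mean norm by $O(\sqrt{N\log N})$.

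To obtain exactly $m$ rows, add or remove uniformly chosen ones. Their mean number is $O(N)$, so $\Q$ changes by $O(\sqrt N)$ in mean Frobenius norm. This proves (a).

(b) Condition on the singular values. Let $\W$ be $\Q$ or the traceless part of $\Q^2$. For elementary $\K$ with $\|\K\|_F=1$, the number $\langle\W,\K\rangle$ is a mean-zero, $O(1)$-Lipschitz function of a Haar matrix, which we may take in $SO(n)$. It exceeds $x$ in absolute value with probability at most $2e^{-cnx^2}$ \cite{meckes}. A union bound over nets of size $e^{O(n)}$ for the two factors gives $\kappa(\W)=O(1/N)$ with probability tending to one.

\begin{thebibliography}{99}
\bibitem{rfp} B. Recht, M. Fazel, and P. A. Parrilo, ``Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization,'' \emph{SIAM Rev.}, vol. 52, 2010.
\bibitem{dgm} D. L. Donoho, M. Gavish, and A. Montanari, ``The phase transition of matrix recovery from Gaussian measurements matches the minimax MSE of matrix denoising,'' \emph{Proc. Natl. Acad. Sci.}, vol. 110, 2013.
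\bibitem{rg} E. Romanov and M. Gavish, ``Near-optimal matrix recovery from random linear measurements,'' \emph{Proc. Natl. Acad. Sci.}, vol. 115, 2018.
\bibitem{tarm} Z. Xue, X. Yuan, J. Ma, and Y. Ma, ``TARM: A turbo-type algorithm for affine rank minimization,'' arXiv:1802.03704, 2018.
\bibitem{turbo} J. Ma, X. Yuan, and L. Ping, ``Turbo compressed sensing with partial DFT sensing matrix,'' \emph{IEEE Signal Process. Lett.}, vol. 22, 2015.
\bibitem{bmn} R. Berthier, A. Montanari, and P.-M. Nguyen, ``State evolution for approximate message passing with non-separable functions,'' \emph{Inf. Inference}, vol. 9, 2020.
\bibitem{fprss} A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, ``Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{lwf} M. Lovig, T. Wang, and Z. Fan, ``On universality of non-separable approximate message passing algorithms,'' arXiv:2506.23010, 2025.
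\bibitem{nls} D. T. Nguyen, Y. M. Lu, and S. Sen, ``Quantitative universality of approximate message passing for rank-one quadratic sensing,'' arXiv:2610.05327, 2026.
\bibitem{dls} R. Dudeja, Y. M. Lu, and S. Sen, ``Universality of approximate message passing with semi-random matrices,'' arXiv:2204.04281, 2022.
\bibitem{dsl} R. Dudeja, S. Sen, and Y. M. Lu, ``Spectral universality of regularized linear regression with nearly deterministic sensing matrices,'' arXiv:2208.02753, 2022.
\bibitem{gjkp} N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, ``Universality of first-order methods on random and deterministic matrices,'' arXiv:2604.11729, 2026.
\bibitem{he} Z. He, Q. Chen, J. Ma, H. Zhang, and X. Yuan, ``Extensive-rank matrix denoising under i.i.d. non-Gaussian noise,'' arXiv:2611.29179, 2026.
\bibitem{hss} E. Heiman, G. Schechtman, and A. Shraibman, ``Deterministic algorithms for matrix completion,'' \emph{Random Struct. Algorithms}, vol. 45, 2014.
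\bibitem{bj} S. Bhojanapalli and P. Jain, ``Universal matrix completion,'' in \emph{Proc. ICML}, 2014.
\bibitem{ds1} R. B. Dozier and J. W. Silverstein, ``On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices,'' \emph{J. Multivariate Anal.}, vol. 98, 2007.
\bibitem{ds2} R. B. Dozier and J. W. Silverstein, ``Analysis of the limiting spectral distribution of large dimensional information-plus-noise type matrices,'' \emph{J. Multivariate Anal.}, vol. 98, 2007.
\bibitem{hastings} M. B. Hastings, ``Random unitaries give quantum expanders,'' \emph{Phys. Rev. A}, vol. 76, 2007.
\bibitem{np} I. Nechita and S.-J. Park, ``Tensor free probability theory: Asymptotic tensor freeness and central limit theorem,'' arXiv:2504.01782, 2025.
\bibitem{troiani} E. Troiani, V. Erba, F. Krzakala, A. Maillard, and L. Zdeborov\'a, ``Optimal denoising of rotationally invariant rectangular matrices,'' arXiv:2203.07752, 2022.
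\bibitem{cgw} F. R. K. Chung, R. L. Graham, and R. M. Wilson, ``Quasi-random graphs,'' \emph{Combinatorica}, vol. 9, 1989.
\bibitem{chatterjee} S. Chatterjee, ``Fluctuations of eigenvalues and second order Poincar\'e inequalities,'' \emph{Probab. Theory Relat. Fields}, vol. 143, 2009.
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, ``Matrix concentration inequalities and free probability,'' \emph{Invent. Math.}, vol. 234, 2023.
\bibitem{tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, 2012.
\bibitem{meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge Univ. Press, 2019.
\end{thebibliography}
\end{document}
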